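# Model quality without ground truth: Optimal error certificates for Expected Threat models

Claude

*Autonomous unpublished manuscript*

## Abstract

Possession value models such as Expected Threat (xT) are used to value actions and players, but the true values are never observed. This study determines how small an error can nevertheless be certified from held-out data. We consider a fixed model, $n$ independent possessions from an unknown Markov chain with $M$ game states, and the expected sum $D$ of the squared errors of the action values in a possession. We assume a known bound, from every state, on the expected number of returns and on the model's expected sum of squared action values. We construct a 90% upper confidence bound for $D$ of order at most

$$\min\left\{1,\ D+\sqrt{\frac Mn\cdot\frac{D+D_0}{\log(e+D/D_0)}}\right\},\qquad D_0=\frac{\sqrt{\min(M,n)}}{n}.$$

For large $M$ and every error level up to $1/2$, this is optimal in the worst case up to a constant factor. The constants depend only on the assumed bound, and not otherwise on the length of the possessions or on the rarity of the states. As a consequence, the optimal accuracy for estimating $\sqrt D$ is of order $\min\{1,\sqrt{M/(n\log M)}\}$. If every state is expected to occur in at least $12\log M$ possessions, the same confidence bound improves to order $D+\sqrt M/n$.

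**Keywords:** Sports analytics, Possession Value Model, Error quantification, Markov chains, Minimax theory, Tolerant testing

## 1 Introduction

The Expected Threat model (Rudd, 2011; Singh, 2018) gives each game state the probability that the possession ends in a goal. An action is valued by the change in this probability, and a player by the values of his or her actions. Expected Possession Value (EPV) models do the same with richer game states (Fernández et al., 2021). Because true action values cannot be observed, evaluating these models is a recognised difficulty in sports analytics (Davis et al., 2024).

Van Arem et al. (2026) approach this difficulty in two ways. They bound the error of the traditional xT estimator, and they treat a fitted model as the truth, simulate from it and refit. They propose extending the second approach to general EPV models. A similar simulation scheme has been used to choose zones in handball (Broermann et al., 2026). Such a scheme describes how a training method behaves when the fitted model is correct. It does not bound the error of the particular model that a club has in hand, which may have been smoothed, trained on another league or bought from a provider.

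This paper has two aims: (1) to construct a valid bound on the error of a given model from held-out possessions, and (2) to find how small any such bound can be.

We first split the error of the action values into one term per game state. We then estimate these terms, bound the part hidden in rarely visited states, and prove a matching lower bound. The result is a geometric-mean law. Over a wide range of errors, and up to a logarithm that we determine, the best worst-case bound on $\sqrt D$ is the geometric mean of $\sqrt D$ itself and $\sqrt{M/n}$. Finally, we translate this into data requirements and guarantees for player ratings. The assumptions are stated at the start of Section 3, and all proofs are in the appendix.

## 2 Expected Threat model

### 2.1 Theoretical framework

Let $S$ be a set of $M\ge2$ game states. A possession starts in a state drawn from an unknown distribution. From state $x$ it moves to $y$ with probability $T(x,y)$, ends in a goal with probability $g(x)$, and otherwise ends without a goal. We write a possession as $\tau=(X_1,\dots,X_L,Y)$, where $Y\in\{0,1\}$ indicates a goal. Expectation for a possession started in $x$ is denoted by $E_x$. The true Expected Threat $V(x)=E_xY$ solves $V=g+TV$.

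A *model* is any function $f:S\to[0,1]$. Along a possession we put

$$f_0=0,\qquad f_t=f(X_t)\quad(1\le t\le L),\qquad f_{L+1}=Y.$$

The model gives action $t$ the value $f_{t+1}-f_t$. Action $0$ wins the ball and action $L$ ends the possession. We define $V_t$ in the same way. The errors $u=f-V$ and $u_t=f_t-V_t$ then satisfy $u_0=u_{L+1}=0$.

### 2.2 Quantifying the model quality

We measure the quality of $f$ by the error of its action values,

$$D=E\sum_{t=0}^{L}(u_{t+1}-u_t)^2. \tag{1}$$

This is the Dirichlet form of the error, whose relevance for value functions was stressed by Ollivier (2018). It controls the error of player ratings, as shown in Section 4. It also covers the state values when $\|T\|_\infty\le\gamma<1$. In that case the Cauchy–Schwarz inequality gives $|E\sum_tu_tu_{t+1}|\le\sqrt\gamma\,E\sum_tu_t^2$, so

$$2(1-\sqrt\gamma)\,E\sum_tu_t^2\le D\le4E\sum_tu_t^2 .$$

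The data are $n\ge100$ independent possessions that were not used to build $f$. A *certificate* for $f$ is a statistic $U$, possibly randomised, such that

$$P(D\le U)\ge0.90$$

for every chain on $S$ that satisfies assumption (2) below. A good certificate is small when the model is good.

### 2.3 Earlier work on validation

Held-out data are commonly used to compare value models. Umemoto et al. (2026) compare football models through their squared distance to realised returns, and van der Laan et al. (2026) select value functions through Bellman tournaments. Such comparisons do not show whether any of the candidates is accurate.

Estimating the loss of a fitted function on a second sample is a classical route to confidence sets (Robins and van der Vaart, 2006). For binary regression, Barber (2020) shows that assumption-free inference is severely limited when the covariate is continuous. Lee and Barber (2021) study discrete covariates through confidence intervals at a random covariate value.

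The closest results are in distribution testing. If $T=0$ and $f\equiv1/2$, then $D$ is comparable to the squared Hellinger distance between the measures $P(X_1=\cdot\,,Y=1)$ and $P(X_1=\cdot\,,Y=0)$. Our rate at $D=0$ agrees with the rate for testing equality of two distributions in this distance (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). The order $M/\log M$ is familiar from estimating total variation distance (Valiant and Valiant, 2011). Canonne et al. (2022) determine the transition between testing and estimation for total variation, up to a logarithmic factor.

These testing results concern independent draws of single states. Here one observation is a path of arbitrary length, and the contributions of the states to $D$ can have either sign. We determine the whole transition for the error (1) in this setting, with no logarithmic gap.

## 3 Theoretical results

Let $G_x$ be the expected number of visits to $x$ in a possession started in $x$. We assume that a constant $Q\ge1$ is known such that

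$$G_x\le Q\qquad\text{and}\qquad E_x\sum_{t=1}^L(f_{t+1}-f_t)^2\le Q\qquad\text{for all }x\in S. \tag{2}$$

If $\|T\|_\infty\le\gamma<1$, as in van Arem et al. (2026), then (2) holds for every model with $Q=1/(1-\gamma)$. However, (2) also allows arbitrarily long possessions. The first condition holds with $Q=1$ if states are never revisited. The true values form a martingale in $[0,1]$, so they satisfy the second condition with $1/4$ in place of $Q$. It follows that $D\le1+2Q+1/2\le4Q$.

Some assumption of this kind is needed. Without it, a long and erratic possession that is too rare to appear in the data could make $D$ arbitrarily large.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $Q$, and $a\asymp b$ if also $b\lesssim a$. The positive part of $a$ is $a^+$.

### 3.1 Split of the error

Let $q_x$ be the probability that a possession visits $x$, so that $q_xG_x$ is the expected number of visits. Put

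$$\delta_t=f_t-f_{t+1},\qquad b(x)=E_x\delta_1,\qquad \sigma(x)^2=E_x\delta_1^2 .$$

Here $b=f-g-Tf$ measures how far the model is from satisfying the xT equation.

**Proposition 1.** *Under (2),*

$$D=2\sum_xq_xG_x\,u(x)\,b(x)\qquad\text{and}\qquad\sum_xq_xG_x\,b(x)^2\le D .$$

A visit to $x$ supplies an unbiased observation $f(x)-Y$ of $u(x)$ and an unbiased observation $\delta_t$ of $b(x)$. Their product can therefore be estimated from two different possessions through $x$. The difficulty lies in the states that are too rare to be seen twice.

### 3.2 Estimation

#### 3.2.1 Rare states

Put $\bar n=n/4$, $d=\bar nD$ and $\lambda_x=\bar nq_x$. In this subsection we use two independent samples of possessions, each of Poisson size with mean $\bar n$.

For $j\in\{1,2\}$, let $K_j(x)$ be the number of possessions in sample $j$ that visit $x$. Over all visits to $x$ in that sample, including repeated visits, let

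- $\hat u_j(x)$ be the average of $f(x)-Y$, or zero if there is no visit;
- $B_j(x)$ be the sum of the $\delta_t$;
- $A_j(x)$ be the sum of the $\delta_t^2$.

To compensate for rare states we use alternating weights, an idea from species estimation (Good and Toulmin, 1956; Orlitsky et al., 2016). For an integer $J\ge1$, put $h_J(-1)=0$ and

$$h_J(i)=\frac{(-J)^i\,i!}{(2i+1)!},\qquad i\ge0 .$$

Suppressing the argument $x$, define

$$
\begin{aligned}
Z_J&=\sum_x\Big[(1-h_J(K_1))\,\hat u_1B_2+(1-h_J(K_2))\,\hat u_2B_1\Big],\\
W_J&=\sum_xh_J(K_1-1)\,h_J(K_2-1)\,B_1B_2,\\
R&=\sum_x2^{-K_1}A_2 .
\end{aligned}
$$

The statistic $Z_J$ estimates $d$. The statistic $W_J$ measures how much $Z_J$ may have missed, and $R$ measures the noise in $W_J$.

**Proposition 2.** *Assume (2), and let $w_J=EW_J$, $s=ER$ and $\lambda_*=\min_x\lambda_x$. Then*

$$|EZ_J-d|\le2\sqrt{Mw_J},\qquad 0\le w_J\le\frac{Q}{J}e^{-2\lambda_*}d,\qquad s\lesssim\min\{n,\ Me^{-\lambda_*/3}\}.$$

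Thus the bias is bounded by a quantity that can itself be estimated and that is small for a good model.

#### 3.2.2 Concentration

The terms for different states are dependent, since one possession can pass through many states. Nevertheless, the variances can be bounded without reference to the possession length.

**Proposition 3.** *Under (2), for every $J\ge1$,*

$$\operatorname{Var}Z_J\lesssim d+e^{2J}M,\qquad\operatorname{Var}W_J\lesssim e^{4J}s,\qquad\operatorname{Var}R\lesssim s .$$

The symmetric form of $Z_J$ matters here. Each half alone is sensitive to the state errors $u_t$, which can be large along a long possession even when $D$ is small. In the sum of the two halves, the accumulated drift of these errors cancels.

### 3.3 The optimal certificate

The three statistics are combined as follows. The constant $c_Q$ depends only on $Q$ and is fixed in the proof of Theorem 4.

**Algorithm 1** (certificate for a given model).

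1. Draw independent Poisson variables $n_1,n_2$ with mean $\bar n$. If $n_1+n_2>n$, set all $Z_J=0$ and return $U=4Q$.
2. Compute $Z_J$, $W_J$ and $R$ from the first $n_1$ and the next $n_2$ possessions.
3. Return
$$U=\min\left\{4Q,\ \frac1{\bar n}\min_{J\ge1}\Big[2Z_J^++4\sqrt{MW_J^+}+c_Qe^{2J}\sqrt M\,(1+R)^{1/4}\Big]\right\}.$$

Let $D_0=\sqrt{\min(M,n)}/n$ and

$$\Phi(\Delta)=\min\left\{1,\ \Delta+\sqrt{\frac Mn\cdot\frac{\Delta+D_0}{\log(e+\Delta/D_0)}}\right\}. \tag{3}$$

The following theorem is the main result.

**Theorem 4.**

*(a) For every chain and model satisfying (2), Algorithm 1 gives*

$$D\le U\lesssim\Phi(D)$$

*with probability at least $0.90$.*

*(b) There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $0\le\Delta\le1/2$, and let $U$ be any certificate for the model $f\equiv1/2$. Then there is a chain with $T=0$ and $D\le\Delta$ for which*

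$$P\big(U\ge c\,\Phi(\Delta)\big)\ge0.8 .$$

The algorithm does not know $D$, yet it attains the optimal order at all these error levels. The lower bound uses possessions with a single game state, which is the setting of an Expected Goal model. In the worst case, certifying the action values along whole possessions is therefore no harder than certifying a model for single shots, up to a factor depending on $Q$.

The same algorithm does better when no state is rare.

**Theorem 5.** *Assume (2) and $nq_x\ge12\log M$ for all $x$. With probability at least $0.90$, Algorithm 1 gives*

$$D\le U\lesssim D+\frac{\sqrt M}{n}\qquad\text{and}\qquad\left|\frac{Z_1}{\bar n}-D\right|\lesssim\sqrt{\frac Dn}+\frac{\sqrt M}{n}.$$

*The term $\sqrt M/n$ is necessary. Let $n\ge12M\log M$ and $f\equiv1/2$, and suppose that $P(D\le U)\ge0.90$ for all chains with $T=0$ and $q_x\equiv1/M$. Then $P(U\ge\sqrt M/(50n))\ge0.8$ for the chain in this class with $V=f$.*

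The preceding results also settle how accurately the error can be measured.

**Corollary 6.** *Let $\widehat D=\min\{4Q,\ Z_J^+/\bar n\}$ with $J=\lceil(\log M)/8\rceil$. Under (2), with probability at least $0.90$,*

$$\big|\sqrt{\widehat D}-\sqrt D\big|\lesssim\min\left\{1,\ \sqrt{\frac{M}{n\log M}}\right\}.$$

*For $M\ge M_0$, no estimator achieves a smaller order with this probability for all chains and models satisfying (2).*

## 4 Application

### 4.1 Quality check of player ratings

Suppose that some or all actions are assigned to players, each action to at most one player. Let $\pi_i>0$ be the expected number of actions of player $i$ per possession. The player's rating is the mean value of these actions,

$$\rho_i(f)=\frac1{\pi_i}E\sum_{t\text{ assigned to }i}(f_{t+1}-f_t).$$

**Proposition 7.** *For any such assignment, $\sum_i\pi_i\big(\rho_i(f)-\rho_i(V)\big)^2\le D$.*

One certificate therefore covers all players at once. On the event $D\le U$, the players whose rating is wrong by more than $\varepsilon$ account for at most $U/\varepsilon^2$ actions per possession on average.

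### 4.2 Required data set size

Table 1 lists the resulting numbers of possessions, for large $M$ and a sufficiently small target $\varepsilon$ for $\sqrt D$. Each order is sufficient under (2) and necessary in the worst case. For comparison, estimating $M$ unrestricted scoring probabilities to root mean squared error $\varepsilon$ takes order $M/\varepsilon^2$ shots.

**Table 1.** Order of the number of held-out possessions.

| Task | Any visiting probabilities | Provided all $nq_x\ge12\log M$ |
|---|---|---|
| Certify $\sqrt D\le\varepsilon$ for a correct model | $\min\{M^{3/4}/\varepsilon^2,\ M^{2/3}/\varepsilon^{8/3}\}$ | $\sqrt M/\varepsilon^2$ |
| Measure $\sqrt D$ to within $\varepsilon$ | $M/(\varepsilon^2\log M)$ | $\sqrt M/\varepsilon^2$ |

### 4.3 Comparing grid sizes

Suppose that the Markov assumption holds on a fine grid with $M$ cells. A model on a coarser grid, obtained by merging cells, is still a function on the fine grid. Its error $D$ then includes both the estimation error and the effect of merging. Under the conditions of Theorem 5, this total error is measured with small relative error once $nD$ is large compared with $\sqrt M$. Both sides of the trade-off in choosing a grid can then be assessed from data.

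## 5 Discussion

We asked how small an error can be certified for a possession value model whose ground truth is unobserved. Under (2), the worst-case answer is the function $\Phi$ in (3). When all states are well visited, certification requires order $\sqrt M/\varepsilon^2$ possessions. With rare states, the best certificate can be much larger than the true error.

This also limits what can be expected for EPV models with very rich game states. If $M\ge n^{3/2}$, then $\Phi(0)=1$, so even a correct model may have no certificate below a fixed constant. The lower bound applies to every method based on the $n$ possessions, including methods that fit a model to them and simulate from it. A guarantee in that regime needs further information, such as smoothness of the true values.

The study has several limitations. Possessions are assumed independent, and the Markov assumption must hold on the $M$ states. The constants have not been optimised, so Table 1 gives orders rather than numbers of matches. The results concern the error (1) and not the maximal error over states. Finally, we do not know whether the bound on $G_x$ can be dropped while the second condition in (2) is kept.

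## Appendix A Proofs of propositions and theorems

Let $\mathcal F_t$ be the history of a possession up to time $t$, including its end and outcome if $t>L$. Since $S$ is finite and all $G_x$ are finite, $L$ has geometric tails. All variables in the moment calculations below are therefore square integrable.

For a possession $\tau$, let $\ell_\tau(x)$ be its number of visits to $x$, and put $b_\tau(x)=\sum_{t:X_t=x}\delta_t$. Given that $\tau$ visits $x$, the strong Markov property yields two facts.

First, $\ell_\tau(x)$ is geometric with mean $G_x$, and $Y$ is Bernoulli with mean $V(x)$ and independent of $\ell_\tau(x)$. Indeed, with $\theta=1-1/G_x$,

$$P_x(\ell_\tau(x)=i,\ Y=1)=\theta^{i-1}P_x(\text{no return to }x,\ Y=1).$$

Second, the increment after the $i$th visit, taken as zero if there is no such visit, has mean $\theta^{i-1}b(x)$ and second moment $\theta^{i-1}\sigma(x)^2$. Summation and Minkowski's inequality give

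$$E_xb_\tau(x)=G_xb(x),\qquad E_xb_\tau(x)^2\le\frac{\sigma(x)^2}{(1-\sqrt\theta)^2}\lesssim\sigma(x)^2. \tag{4}$$

### Proof of Proposition 1

Since $u_0=u_{L+1}=0$,

$$\sum_{t=0}^L(u_{t+1}-u_t)^2=2\sum_{t=1}^Lu_t(u_t-u_{t+1}). \tag{5}$$

The process $(V_t)_{t\ge1}$ is a martingale, so $E[u_t-u_{t+1}\mid\mathcal F_t]=b(X_t)$ for $1\le t\le L$. Taking expectations in (5) gives the identity. Jensen's inequality gives the second claim. ∎

### Proof of Proposition 2

For a Poisson variable $K$ with mean $\lambda$, the sine series gives

$$r(\lambda):=Eh_J(K)=e^{-\lambda}\frac{\sin\sqrt{J\lambda}}{\sqrt{J\lambda}},\qquad\text{so}\qquad\lambda r(\lambda)^2\le\frac{e^{-2\lambda}}J .$$

By the independence of $Y$ and $\ell_\tau(x)$, we have $E[\hat u_j\mid K_j]=u(x)$ when $K_j\ge1$. As $h_J(0)=1$, it follows that $E[(1-h_J(K_j))\hat u_j]=(1-r(\lambda_x))u(x)$. By (4), $E[B_j\mid K_j]=K_jG_xb(x)$. Hence

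$$EB_j=\lambda_xG_xb(x),\qquad E[h_J(K_j-1)B_j]=\lambda_xr(\lambda_x)G_xb(x)=:v(x).$$

Proposition 1 and the independence of the samples now give

$$d-EZ_J=2\sum_xu(x)v(x),\qquad w_J=\sum_xv(x)^2 .$$

The first claim follows from $|u|\le1$ and the Cauchy–Schwarz inequality. The second follows from Proposition 1 and

$$v(x)^2\le\frac QJe^{-2\lambda_*}\,\lambda_xG_xb(x)^2 .$$

Finally,

$$s=\sum_x\lambda_xG_x\sigma(x)^2e^{-\lambda_x/2}. \tag{6}$$

This is at most $\bar nQ$ by (2). It is also at most $Q\sum_x\lambda_xe^{-\lambda_x/2}\lesssim Me^{-\lambda_*/3}$. ∎

### A bound along one possession

For $1\le t\le L$, put $\xi_t=V_{t+1}-V_t$ and

$$\zeta_t=|\delta_t|+\sigma(X_t)+|\xi_t|\le3 .$$

Put $\zeta_0=1$, so that $|u_{t+1}-u_t|\le\zeta_t$ for $0\le t\le L$. Let $\ell_t$ be the number of visits to the state $X_t$ from time $t$ onwards, including time $t$.

**Lemma 8.** *Assume (2).*

*(i) For every $\chi:S\to[0,\infty)$,*

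$$E\Big(\sum_{t=1}^L\chi(X_t)\,\ell_t\,\zeta_t\Big)^2\lesssim\sum_xq_xG_x\,\chi(x)^2 .$$

*(ii) If $0\le y_t\le\zeta_t^2$ and $y_t$ is $\mathcal F_{t+1}$-measurable, then $E(\sum_{t=0}^Ly_t)^2\lesssim E\sum_{t=0}^Ly_t$.*

*Proof.* Let $\Gamma_t=\sum_{i=t}^L\zeta_i^2$. By (2) and $E_x\sum_t\xi_t^2\le1/4$, we have $a:=\max_xE_x\Gamma_1\lesssim1$. Stop the sum when it first exceeds a level $y\ge0$. The overshoot is at most $9$, and the remainder has conditional mean at most $a$. Markov's inequality gives

$$P_x(\Gamma_1>y+9+2a)\le\tfrac12P_x(\Gamma_1>y).$$

Thus $E_x\Gamma_1^4\lesssim1$. Also $E_x\ell_1^4\lesssim1$, because $\ell_1$ is geometric with mean at most $Q$.

For (i), note that

$$\sum_{t=1}^L\frac{\zeta_t^2}{(1+\Gamma_t)^2}\le\sum_{t=1}^L\left(\frac1{1+\Gamma_{t+1}}-\frac1{1+\Gamma_t}\right)\le1 .$$

By the Cauchy–Schwarz inequality, the square in (i) is at most $\sum_t\chi(X_t)^2\ell_t^2(1+\Gamma_t)^2$. The moment bounds give $E[\ell_t^2(1+\Gamma_t)^2\mid\mathcal F_t]\lesssim1$, which proves (i).

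For (ii), use $(\sum_ty_t)^2\le\sum_ty_t(9+2\Gamma_{t+1})$ and $E[\Gamma_{t+1}\mid\mathcal F_{t+1}]\le a$. ∎

### Proof of Proposition 3

We use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7). For a square-integrable function $F$ of a Poisson process with intensity measure $\nu$, it states that

$$\operatorname{Var}F\le\int E(\nabla_\tau F)^2\,\nu(\mathrm d\tau),$$

where $\nabla_\tau F$ is the change in $F$ when the point $\tau$ is added.

The two samples together form one Poisson process. Below, $\nabla_\tau$ adds a possession to sample 1, and $\|\cdot\|_p$ is the $L^p$ norm over the samples with $\tau$ fixed. If $F$ is symmetric in the samples or depends only on sample 1, then

$$\operatorname{Var}F\le2\bar n\,E_\tau\|\nabla_\tau F\|_2^2, \tag{7}$$

where $E_\tau$ averages over an independent possession.

Write $h=h_J$. Since $(2i+1)!\ge4^i(i!)^2$, we have $|h(i)|\le e^J4^{-i}$. For a Poisson variable $K$ with mean $\lambda$, we also use $Ez^K=e^{-(1-z)\lambda}$ and $E(K+1)^{-p}\lesssim(1+\lambda)^{-p}$ for $p\le4$.

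**Step 1: one state in $Z_J$.** Fix $x$ and a possession $\tau$ that visits it $\ell=\ell_\tau(x)\ge1$ times and has outcome $Y$. We suppress $x$. Put $\varphi_j=(1-h(K_j))\hat u_j$. Let $N$ be the number of visits to $x$ in sample 1, with mean $\mu=\lambda G$.

Given the visit counts $\ell^{(1)},\dots,\ell^{(K_j)}$ of the possessions through $x$, with $K_j\ge1$, the average $\hat u_j$ has mean $u$ and variance at most $\sum_i(\ell^{(i)})^2/K_j^2$. Hence

$$E[(\hat u_j-u)^2\mid K_j]\lesssim\frac1{K_j+1}, \tag{8}$$

which also holds when $K_j=0$. Since $|\hat u_j|\le1$, it follows that

$$\|\varphi_2-u\|_2\lesssim e^J(1+\lambda)^{-1/2}. \tag{9}$$

Adding $\tau$ changes the average by $\nabla_\tau\hat u_1=\ell(f-Y-\hat u_1)/(N+\ell)$, also when $N=0$. Therefore

$$\mu\nabla_\tau\hat u_1-\ell(V-Y)=\ell(V-Y)\frac{\mu-N-\ell}{N+\ell}+\mu\ell\,\frac{u-\hat u_1}{N+\ell}.$$

Here $N+\ell\ge K_1+1$. The variable $N$ is compound Poisson with geometric summands, so $\|N-\mu\|_4\lesssim(1+\lambda)^{1/2}$. By Hölder's inequality and (8), the right-hand side has $L^2$ norm $\lesssim\ell^2(1+\lambda)^{-1/2}$. Moreover, $|\nabla_\tau\varphi_1-\nabla_\tau\hat u_1|\le2e^J4^{-K_1}$. Thus

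$$\|\mu\nabla_\tau\varphi_1-\ell(V-Y)\|_2\lesssim\frac{e^J\ell^2}{(1+\lambda)^{1/2}},\qquad\|\nabla_\tau\varphi_1\|_2\lesssim\frac{e^J\ell}{1+\lambda}.$$

By (4), $\|B_2-\mu b\|_2\lesssim\sqrt\lambda\,\sigma$. Using $|b|\le\sigma$ and the independence of the samples, we obtain

$$\|B_2\nabla_\tau\varphi_1-\ell\,b\,(V-Y)\|_2\lesssim e^J\ell^2\sigma\,(1+\lambda)^{-1/2}. \tag{10}$$

**Step 2: the sum over states.** We have

$$\nabla_\tau Z_J=\sum_{x\in\tau}\big[B_2\nabla_\tau\varphi_1+\varphi_2\,b_\tau(x)\big].$$

Define its main part by

$$I(\tau)=\sum_{t=1}^L\big[b(X_t)(V_t-Y)+u_t\delta_t\big].$$

Since $\ell_\tau(x)^2\le2\sum_{t:X_t=x}\ell_t$, the bounds (9) and (10) and Minkowski's inequality give

$$\|\nabla_\tau Z_J-I(\tau)\|_2\lesssim e^J\sum_{t=1}^L(1+\lambda_{X_t})^{-1/2}\ell_t\zeta_t .$$

By (7) and Lemma 8(i),

$$\operatorname{Var}Z_J\lesssim\bar n\,EI(\tau)^2+e^{2J}\sum_x\frac{\lambda_xG_x}{1+\lambda_x}\lesssim\bar n\,EI(\tau)^2+e^{2J}M .$$

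**Step 3: the cancellation.** We show that $EI(\tau)^2\lesssim D$. Put

$$\Psi_t=u_t+\sum_{i=1}^{t-1}b(X_i),\qquad1\le t\le L+1 .$$

This is a martingale. It starts at $u_1$ and its increments are the conditionally centred increments of $u$, so $E\Psi_{L+1}^2\le D$. Substitute $\delta_t=u_t-u_{t+1}-\xi_t$ and $V_t-Y=-\sum_{i\ge t}\xi_i$ into $I(\tau)$. With (5), this gives

$$I(\tau)=\frac12\sum_{t=0}^L(u_{t+1}-u_t)^2-\sum_{t=1}^L\xi_t\big(\Psi_t+b(X_t)\big).$$

The first sum has second moment $\lesssim D$ by Lemma 8(ii). The second is a sum of martingale differences. By $|\xi_t|\le1$ and Proposition 1, its second moment is at most $2E\sum_t\xi_t^2\Psi_t^2+2D$.

Let $\Psi_t^*=\max_{1\le i\le t}\Psi_i^2$ and $\Psi_0^*=0$. Since $E[\sum_{t\ge i}\xi_t^2\mid\mathcal F_i]\le1/4$, Doob's inequality gives

$$E\sum_t\xi_t^2\Psi_t^2\le E\sum_i(\Psi_i^*-\Psi_{i-1}^*)\sum_{t\ge i}\xi_t^2\le\tfrac14E\Psi_L^*\le D .$$

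This proves the bound for $Z_J$.

**Step 4: the statistic $W_J$.** Put $\psi_j=h(K_j-1)B_j$. By (4), $E[B_j^2\mid K_j]\lesssim K_j^2\sigma^2\le4^{K_j}\sigma^2$. Hence

$$\|4^{-K_j}B_j\|_2\lesssim\sigma e^{-3\lambda/8},\qquad\|\psi_2\|_2\lesssim e^J\sigma e^{-3\lambda/8}.$$

For $x\in\tau$,

$$\nabla_\tau\psi_1=h(K_1)\,b_\tau(x)+\big(h(K_1)-h(K_1-1)\big)B_1,$$

so $\|\nabla_\tau\psi_1\|_2\lesssim e^J(|b_\tau(x)|+\sigma(x))$. Independence and Minkowski's inequality give

$$\|\nabla_\tau W_J\|_2\lesssim e^{2J}\sum_{t=1}^L\sigma(X_t)\,e^{-3\lambda_{X_t}/8}\,\zeta_t .$$

Now (7), Lemma 8(i) and (6) yield $\operatorname{Var}W_J\lesssim e^{4J}s$.

**Step 5: the statistic $R$.** Given sample 1, $R$ is a Poisson sum with variance $\bar nE_\tau(\sum_t2^{-K_1(X_t)}\delta_t^2)^2$. By Lemma 8(ii), the expectation of this conditional variance is $\lesssim s$.

The conditional mean of $R$ is $\sum_x\lambda_xG_x\sigma(x)^22^{-K_1(x)}$. Adding $\tau$ changes it by at most $\sum_t\chi(X_t)\zeta_t$, where $\chi(x)=\lambda_xG_x\sigma(x)2^{-K_1(x)}$. Apply (7), and Lemma 8(i) conditionally on sample 1. The variance of the conditional mean is then

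$$\lesssim\sum_x\lambda_x^3G_x^3\,\sigma(x)^2e^{-3\lambda_x/4}\lesssim s .$$

The law of total variance completes the proof. ∎

### Proof of Theorem 4(a)

Extend the data to an infinite independent sequence, so that the two Poisson samples are always defined. By Chebyshev's inequality, $P(n_1+n_2>n)\le2/n\le0.02$.

Apply Proposition 3, Chebyshev's inequality and a union bound over $J$, using $\sum_Je^{-2J}<\infty$. With suitable constants, there is an event of probability at least $0.90$ on which $n_1+n_2\le n$ and, for all $J\ge1$,

$$|Z_J-EZ_J|\lesssim e^J\sqrt d+e^{2J}\sqrt M,\qquad|W_J-w_J|\lesssim e^{3J}\sqrt s,\qquad|R-s|\lesssim\sqrt s. \tag{11}$$

On this event $1+R\asymp1+s$. By Proposition 2 and the inequality $a\sqrt d\le d/2+a^2/2$, there is a constant $C$ depending only on $Q$ such that

$$|Z_J-d|\le\frac d2+2\sqrt{Mw_J}+Ce^{2J}\sqrt M,\qquad\Big|\sqrt{W_J^+}-\sqrt{w_J}\Big|\le Ce^{2J}(1+R)^{1/4}.$$

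With $c_Q=6C$, every bracket in Algorithm 1 is therefore at least $d$. Since also $D\le4Q$, we get $D\le U$. The same inequalities show that, for every $J$,

$$\bar nU\lesssim d+\sqrt{Mw_J}+e^{2J}\sqrt M\,(1+s)^{1/4}. \tag{12}$$

Let $y=e+D/D_0$ and $J=\lceil(\log y)/8\rceil$. Then $e^{2J}\lesssim y^{1/4}\lesssim\sqrt{y/\log y}$. Proposition 2 gives

$$w_J\lesssim\frac{nD_0\,y}{\log y},\qquad(1+s)^{1/2}\lesssim nD_0 .$$

Inserting these in (12) yields $nU\lesssim nD+\sqrt{MnD_0\,y/\log y}$. Together with $U\le4Q$, this is the claim. ∎

### Proof of Theorem 4(b)

We combine two ideas from distribution testing: hiding rare states among more frequent ones (as in Diakonikolas and Kane, 2016), and matching moments with Chebyshev polynomials (as in Wu and Yang, 2019).

Throughout, $T=0$ and $f\equiv1/2$, so (2) holds with $Q=1$. Call a state *fair* if $V(x)=1/2$ and *decided* if $V(x)\in\{0,1\}$. If all states are fair or decided, then $D$ is half the probability of starting in a decided state. A chain with $D=\Delta$ forces $U\ge\Delta$ with probability at least $0.90$. It remains to obtain the square-root term in (3), capped at $1$. Put $M'=\min(M,n)$.

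**Step 1: two distributions over chains.** Take a scale $0<a\le n/M$, nodes $1=z_0<\dots<z_k$, and real weights with $\omega_0\ge1$ and $\sum_i|\omega_i|\le2$. Let $\eta=\sum_{i:\omega_i<0}|\omega_i|$.

One state is fair and has intensity $4n$. Each of the other $M-1$ states is generated independently as follows.

- With probability $|\omega_i|/(4z_i)$ it has class $i$ and intensity $az_i$.
- With probability $M'/(2M)$ it is fair and has an exponentially distributed intensity with mean $1$.
- Otherwise it is fair and has intensity $0$.

The starting probabilities are proportional to the intensities. Under $\Pi_1$, a state of class $i$ is decided if $\omega_i>0$ and fair otherwise. Under $\Pi_0$ these roles are reversed. The value $V(x)$ of each decided state is chosen by an independent fair coin.

The expected total intensity of the $M-1$ states is at most $Ma/2+M'/2\le n$. Hence the total over all states is at most $104n$ with probability at least $0.99$. For $M\ge M_0$, at least $M/5$ states have class $0$ with probability at least $0.99$. Under $\Pi_0$, the expected total intensity of the decided states is at most $Ma\eta/4$. Consequently,

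$$\Pi_1\Big(D\ge\frac{aM}{2000n}\Big)\ge0.98,\qquad\Pi_0\Big(D\le\frac{4Ma\eta}{n}\Big)\ge0.99. \tag{13}$$

**Step 2: comparison of the data.** Define

$$t_j=\sum_i\frac{\omega_i}{4z_i}\,e^{-az_i}\frac{(az_i)^j}{j!},\qquad\Theta=\sum_{j\ge2}2^j|t_j|,$$

and suppose that

$$\Theta\le\frac{\sqrt{M'}}{100M}. \tag{14}$$

First let each state be observed a Poisson number of times, with mean equal to its intensity. The data of one state are then a binary string of random length. On strings of length $j$, its laws under $\Pi_1$ and $\Pi_0$ differ by $t_j(P_j^{\rm dec}-P_j^{\rm fair})$. Here $P_j^{\rm fair}$ is uniform on all strings of length $j$, and $P_j^{\rm dec}$ is uniform on the constant ones.

The vector $P_j^{\rm dec}-P_j^{\rm fair}$ vanishes for $j\le1$ and always has Euclidean norm at most $1$. The states with exponential intensity give every string of length $j$ probability at least $4^{-j}M'/(4M)$ under $\Pi_0$. The $\chi^2$ divergence for one state is therefore at most $4M\Theta^2/M'$. By independence and (14), the divergence for all states is at most $e^{0.0004}-1$. The total variation distance is thus at most $0.011$.

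Now pool and shuffle the observations. Given the chain and their number, they are independent possessions. There are fewer than $n$ of them with probability at most $4/(9n)\le0.005$. Hence the laws of $n$ possessions under $\Pi_0$ and $\Pi_1$ are within total variation distance $0.03$.

By (13), any certificate satisfies $U\ge aM/(2000n)$ with probability at least $0.88$ under $\Pi_1$, and so with probability at least $0.85$ under $\Pi_0$. Using (13) again, there is a chain with

$$D\le\frac{4Ma\eta}{n}\qquad\text{and}\qquad P\Big(U\ge\frac{aM}{2000n}\Big)\ge0.8. \tag{15}$$

**Step 3: the case $\Delta\le D_0$.** Take $k=0$, $\omega_0=1$ and

$$a=\min\left\{\frac nM,\ \frac{(M')^{1/4}}{10\sqrt M}\right\}.$$

Then $\eta=0$ and $\Theta\le\frac14\sum_{j\ge2}(2a)^j/j!\le a^2$, so (14) holds. The chain in (15) has $D=0$, and $aM/n\asymp\min\{1,\sqrt{MD_0/n}\}$, as required.

**Step 4: the case $\Delta>D_0$.** Let $k=\lceil\log(e+\Delta/D_0)\rceil$. If $n\Delta>M/k$, then $\Phi(\Delta)\lesssim\Delta$ and there is nothing left to prove. Otherwise put

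$$a=\min\left\{\frac nM,\ \frac1{250}\sqrt{\frac{n\Delta}{Mk}}\right\},\qquad\Lambda=\frac k{25a}.$$

Then $k^2/\Lambda=25ak\le1/10$.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\mathcal C(z)=\mathcal T_k\Big(\frac{\Lambda+1-2z}{\Lambda-1}\Big).$$

Let $1=z_0<\dots<z_k=\Lambda$ be its extremal points on $[1,\Lambda]$, so that $\mathcal C(z_i)=(-1)^i$. Take the Lagrange weights $\omega_i=\prod_{l\ne i}z_l/(z_l-z_i)$. They satisfy $\sum_i\omega_iF(z_i)=F(0)$ for every polynomial $F$ of degree at most $k$. In particular, $\sum_i\omega_i=1$. Moreover, $\omega_0\ge1$ and $\omega_i$ has sign $(-1)^i$. Therefore

$$\sum_i|\omega_i|=\mathcal C(0)=\cosh\big(2k\operatorname{artanh}\Lambda^{-1/2}\big)\le\cosh\frac{3k}{\sqrt\Lambda}\le1+\frac{10k^2}{\Lambda}\le2 .$$

It follows that $\eta\le125ak$, and hence $4Ma\eta/n\le500Ma^2k/n\le\Delta$.

To verify (14), expand the exponential:

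$$t_j=\frac a4\sum_{l\ge0}\frac{(-1)^l}{j!\,l!}\sum_i\omega_i(az_i)^{j+l-1}.$$

For $j\ge2$, the inner sum vanishes unless $p=j+l$ is at least $k+2$. Since $\omega_0\le2$ and $\sum_{i\ge1}|\omega_i|\le2\eta$,

$$\sum_i|\omega_i|(az_i)^{p-1}\le\Big(\frac2\Lambda+2\eta\Big)(a\Lambda)^{p-1}\le300\,ak\,(a\Lambda)^{p-1}.$$

We also have $\sum_{j+l=p}2^j/(j!\,l!)=3^p/p!$ and $3a\Lambda\le k/8$. Finally, $(k/8)^m/m!\le(e/8)^m\le e^{-m}$ for $m\ge k$. Combining these bounds gives

$$\Theta\le225a^2k\sum_{m\ge k+1}\frac{(k/8)^m}{m!}\le225a^2k\,e^{-k}\le\frac{n\Delta}{100M}\cdot\frac{D_0}{\Delta}=\frac{\sqrt{M'}}{100M}.$$

Thus (15) applies. Since $aM/n\asymp\min\{1,\sqrt{M\Delta/(nk)}\}$, the proof is complete. ∎

### Proof of Theorem 5

Here $\lambda_*\ge3\log M$, so Proposition 2 gives $Mw_1\lesssim d$ and $s\lesssim1$. Both upper bounds follow from Proposition 2, (11) and (12) with $J=1$.

For the lower bound we use random signs, as in Paninski (2008). Let $V(x)=1/2+\varepsilon\kappa_x$, where the $\kappa_x$ are independent uniform signs and $\varepsilon^2=\sqrt M/(100n)$. Every such chain has $D=\sqrt M/(50n)$. Let $\kappa'$ be an independent copy of $\kappa$. The $\chi^2$ divergence between the resulting law of the data and the law under $V\equiv1/2$ is

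$$E\Big(1+\frac{4\varepsilon^2}{M}\sum_x\kappa_x\kappa_x'\Big)^n-1\le e^{8n^2\varepsilon^4/M}-1=e^{0.0008}-1 .$$

The total variation distance is therefore below $0.02$, which gives the claim. ∎

### Proof of Corollary 6

With the stated $J$, we have $e^J\lesssim M^{1/8}$. Proposition 2 and (11) then give

$$|Z_J^+-d|\le\beta\sqrt d+\beta^2\qquad\text{for some }\beta\lesssim\sqrt{M/\log M}.$$

Considering the cases $\sqrt d\ge\beta$ and $\sqrt d<\beta$ separately shows that $|\sqrt{Z_J^+}-\sqrt d|\le2\beta$. Since $D\le4Q$, truncation at $4Q$ cannot increase the error, and it bounds the error by $2\sqrt Q$. This proves the upper bound.

Conversely, suppose that an estimator $\widetilde D\ge0$ satisfies $|\sqrt{\widetilde D}-\sqrt D|\le\varepsilon$ with probability at least $0.90$ whenever (2) holds. We may assume $0<\varepsilon^2\le1/2$. Then $U=(\sqrt{\widetilde D}+\varepsilon)^2$ is a certificate. If $D\le\varepsilon^2$, it satisfies $U\le9\varepsilon^2$ with probability at least $0.90$.

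Theorem 4(b) therefore gives $9\varepsilon^2\ge c\,\Phi(\varepsilon^2)$. Since $D_0\ge1/n$, either $\varepsilon\gtrsim1$ or $n\varepsilon^2\log(e+n\varepsilon^2)\gtrsim M$. The latter implies $n\varepsilon^2\gtrsim M/\log M$. ∎

### Proof of Proposition 7

By the Cauchy–Schwarz inequality,

$$\pi_i\big(\rho_i(f)-\rho_i(V)\big)^2\le E\sum_{t\text{ assigned to }i}(u_{t+1}-u_t)^2 .$$

Each action is assigned to at most one player, so summing over $i$ gives the result. ∎
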